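# On the number of layers required by stable GNNs in node regression tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On connected graphs with at most $r$ nodes, Graph Neural Networks (GNNs) with $2r-1$ layers are universal approximators for node functions, modulo the unfolding equivalence. The reason is that two unfolding trees that are equal up to depth $2r-1$ are equal at every depth. With real labels, however, trees may be almost equal, and this argument says nothing about sensitivity to label perturbations. In this paper, we ask how many layers are needed to preserve the Lipschitz constant of the target. We prove that unfolding trees that are $\delta$-close up to depth $t\ge 2r-1$ are $O(1+r^4/t^2)\,\delta$-close at every depth. Together with a lower bound, this shows that arbitrarily deep GNNs can be replaced by GNNs with $t$ layers, at the cost of a bounded factor in the Lipschitz constant, if and only if $t=\Omega(r^2)$. With $2r-1$ layers the factor is $\Theta(r)$, and with $r^2$ layers nothing is lost. We also show that the optimal factor for arbitrary Lipschitz targets is $\Theta(r)$, however many additional layers are used.

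## 1 Introduction

A GNN computes its output at a node from the unfolding tree of that node, truncated at a depth equal to the number of layers. D'Inverno, Bianchini, Sampoli and Scarselli [1] used this fact to study node-focused tasks on connected graphs with real labels and at most $r$ nodes. They showed that any measurable function preserving the unfolding equivalence can be approximated in probability with $2r-1$ layers. On such a domain, therefore, further layers add no expressive power.

Their approximator quantizes the labels and encodes each tree into a single number, so that a small measurement error may change the output arbitrarily. It is natural to ask whether this defect comes from the encoding or from the depth. Suppose that a deep GNN amplifies label errors by a factor of at most one. Can a GNN with $2r-1$ layers compute the same function with a comparable guarantee? If not, how many layers are needed?

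In terms of trees, the question is whether near equality up to a finite depth implies near equality at all depths. The usual argument counts equivalence classes, and it does not settle this question because closeness is not transitive.

The main contributions are the following.

- We prove a quantitative form of the $2r-1$ theorem. Closeness of unfolding trees up to depth $t\ge 2r-1$ extends to all depths, with the error multiplied by at most $\min\{2r-1,\,1+256r^4/t^2\}$. The bound does not depend on the degrees or on the label dimension.
- We show that $\Theta(r^2)$ layers are necessary and sufficient to preserve the Lipschitz constant of deep GNNs up to a bounded factor. With $2r-1$ layers, the optimal factor is $\Theta(r)$.
- At intermediate depths, the factor is at least of order $r^2/t$. This order is exact when the neighbors of each node have well separated labels. For general graphs, we determine the exponent of $r^2/t$ only up to a factor of two.
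- For Lipschitz targets that are not assumed to come from a GNN, we prove that a loss of $O(r)$ is achievable with $2r-1$ layers, and that no depth avoids a loss of $\Omega(r)$.

Section 2 reviews related work and Section 3 fixes the notation. The results are stated in Section 4, and Section 5 works out the example behind the lower bound. Section 6 lists open points. The proofs are given in the Appendix.

## 2 Related Work

The linear bound for exact equality of unfolding trees is due to Norris [2], and rests on the partition argument of Moore [3]. Krebs and Verbitsky [4] proved that depth $2r-16\sqrt r$ may be insufficient. The consequences for GNNs with real labels were drawn in [1].

Several metrics refine the Weisfeiler–Lehman test and make GNNs Lipschitz, among them the Tree Mover's Distance [5], the WL distance [6] and the metrics of [7]. In [6], it is shown that finitely many levels decide whether the WL distance vanishes. The closest quantitative result known to us is that of Sverdlov et al. [8], who construct a GNN that is bi-Lipschitz on graphs of bounded size. Their constants come from a piecewise linearity argument, and the theorem does not quantify them in terms of size and depth.

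The distance used here is a counting version of the branching distances for transition systems [9]. Its convergence after quadratically many steps follows from a standard count of pairs. Quadratic behavior of non-transitive refinement is also known in constraint propagation [10]. Our lower bound uses the familiar device of two cycles of nearly equal lengths, which belongs to the circle of ideas around the Fine–Wilf theorem; see [11] for non-transitive variants of that theorem. We are not aware of an earlier bound relating the depth to the multiplicative error.

Our main upper bound uses Mader's theorem on highly connected subgraphs [12]. The passage from tree distances to networks adapts standard tools, namely McShane's extension formula [13] and the approximation of Lipschitz functions by maxima and minima, used for neural networks in [14].

## 3 Preliminaries

### 3.1 Graphs

Graphs are finite, simple, undirected and connected. A node $v$ has a neighborhood $ne[v]$ and a label $\ell_v\in[0,1]^q$, where $q\ge1$ is fixed. The symbol $\|\cdot\|$ denotes the maximum norm. The domain $\mathcal D_r$ consists of the pairs $(\mathbf G,v)$, where $\mathbf G$ has at most $r$ nodes and $v$ is one of them. When the graph is clear, we write $v$ for $(\mathbf G,v)$.

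### 3.2 Graph neural networks

A GNN with $t\ge1$ layers sets $\mathbf h_v^0=\ell_v$ and computes

$$\mathbf h_v^k=f^{(k)}\big(\mathbf h_v^{k-1},\{\!\{\mathbf h_u^{k-1}:u\in ne[v]\}\!\}\big),\qquad \varphi(\mathbf G,v)=\mathrm{READOUT}(\mathbf h_v^t)\in\mathbb R .$$

As in [1], the transition function $f^{(k)}$ stacks $\mathrm{AGGREGATE}^{(k)}$ and $\mathrm{COMBINE}^{(k)}$. Feature dimensions are finite but unrestricted.

**Definition 3.2.1 (Stability).** Layer $k$ has constant $L_k$ if, for every $s$ and all inputs,

$$\big\|f^{(k)}(a_0,\{\!\{a_1,\dots,a_s\}\!\})-f^{(k)}(b_0,\{\!\{b_1,\dots,b_s\}\!\})\big\|\le L_k\max_{0\le i\le s}\|a_i-b_i\| .$$

A GNN is *$L$-stable* if its layers have constants $L_1,\dots,L_t$, its READOUT is $L_0$-Lipschitz, and $L_0L_1\cdots L_t\le L$. ∎

This is the usual layerwise certificate of robustness. It guarantees that, on any graph, moving every label by at most $\delta$ moves the output by at most $L\delta$. Aggregation by mean, maximum, minimum or order statistics does not increase the constant.

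### 3.3 Unfolding trees and unfolding distance

The unfolding tree $\mathbf T_v^0$ is a single node labeled $\ell_v$. The tree $\mathbf T_v^{t+1}$ has a root labeled $\ell_v$ and subtrees $\mathbf T_u^t$, $u\in ne[v]$. Two nodes, possibly of different graphs, are *unfolding equivalent* if their trees are equal at every depth.

**Definition 3.3.1 (Unfolding distance).** Let $d_0(u,v)=\|\ell_u-\ell_v\|$ and

$$d_{t+1}(u,v)=\max\Big\{d_t(u,v),\ \min_{\pi}\max_{w\in ne[u]}d_t(w,\pi(w))\Big\},$$

where $\pi$ ranges over the bijections from $ne[u]$ to $ne[v]$. The minimum is $\infty$ if the degrees differ, and an empty maximum is $0$. Finally, let $d_\infty=\sup_t d_t$. ∎

Each $d_t$ is a pseudometric with values in $[0,\infty]$. It is the largest label discrepancy under the best matching of $\mathbf T_u^t$ with $\mathbf T_v^t$. In particular, $d_\infty(u,v)=0$ exactly when $u$ and $v$ are unfolding equivalent.

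## 4 Main Results

### 4.1 Almost equal unfolding trees

The depth bound in [1, 2] says that, on $\mathcal D_r$, the equality $d_{2r-1}=0$ implies $d_\infty=0$. Our first theorem extends it to positive distances.

**Theorem 4.1.1.** Let $u,v\in\mathcal D_r$ and $t\ge 2r-1$. Then

$$d_\infty(u,v)\le\min\Big\{2r-1,\ 1+\frac{256\,r^4}{t^2}\Big\}\,d_t(u,v).$$

Moreover, $d_\infty(u,v)=d_t(u,v)$ if $t\ge r^2$.

The factor $2r-1$ and the threshold $r^2$ follow from counting classes and pairs, respectively. The substance of the theorem is the second term of the minimum. At depth $r^2/100$, the refinement may be far from its end, and yet the remaining levels can increase the distance only by an absolute constant factor.

Intuitively, the proof connects two nodes by a short chain of close pairs, and assigns to each link the depth up to which it is close. It then searches for an assignment under which all the depths can be increased by one without disconnecting any pair. The search is efficient because few links can be essential at the same time.

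The following result shows that a quadratic depth is necessary.

**Theorem 4.1.2.** For every $r\ge6$, there are two nodes $u,v\in\mathcal D_r$, lying on cycles, such that

$$d_\infty(u,v)\ge\frac15\qquad\text{and}\qquad d_t(u,v)\le\frac{6t}{5(r-5)^2}\quad\text{for all }t .$$

The ratio $r^2/t$ given by this example is optimal whenever the perturbation is too small to confuse two neighbors of a node.

**Theorem 4.1.3.** Let $(\mathbf G,u),(\mathbf H,v)\in\mathcal D_r$, let $2r-1\le t\le r^2$, and suppose that $d_t(u,v)\le\delta$. Assume that, in both graphs, distinct nodes with a common neighbor have labels more than $2\delta$ apart. Then

$$d_\infty(u,v)\le \frac{12r^2}{t}\,\delta .$$

### 4.2 Approximation capability of stable GNNs

The unfolding distance describes exactly what stable GNNs can approximate.

**Theorem 4.2.1 (Approximation by stable GNNs).** Let $\tau:\mathcal D_r\to\mathbb R$ be bounded, and let $t\ge1$ and $L>0$. Then

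$$\inf_\varphi\ \sup_{v\in\mathcal D_r}|\tau(v)-\varphi(v)|=\frac12\sup_{u,v\in\mathcal D_r}\big(\tau(u)-\tau(v)-L\,d_t(u,v)\big),$$

where $\varphi$ ranges over the $L$-stable GNNs with $t$ layers.

We can now answer the question of the Introduction. Let $\Lambda(r,t)$ be the infimum of the $L$ for which every $1$-stable GNN, of any depth, can be approximated uniformly on $\mathcal D_r$, to any precision, by $L$-stable GNNs with $t$ layers. By rescaling, $\Lambda(r,t)$ is the factor lost in the stability constant when the depth is reduced to $t$.

**Theorem 4.2.2 (Depth and stability).** Let $r\ge6$. For $t\ge2r-1$,

$$\frac{(r-5)^2}{6t}\ \le\ \Lambda(r,t)\ \le\ \min\Big\{2r-1,\ 1+\frac{256\,r^4}{t^2}\Big\}.$$

The lower bound holds for every $t\ge1$, and $\Lambda(r,t)=1$ for $t\ge r^2$. In particular, $\Lambda(r,2r-1)=\Theta(r)$, and $\Lambda(r,t(r))$ remains bounded as $r\to\infty$ if and only if $t(r)=\Omega(r^2)$.

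So far, the target has been a stable GNN. One may also start from the class of targets considered in [1] and simply add a Lipschitz condition. Call $\tau:\mathcal D_r\to\mathbb R$ *admissible* if it takes equal values on unfolding equivalent nodes and

$$|\tau(\mathbf G,v)-\tau(\mathbf G',v)|\le\max_w\|\ell_w-\ell'_w\|$$

whenever $\mathbf G$ and $\mathbf G'$ differ only in their labels.

**Theorem 4.2.3 (Arbitrary Lipschitz targets).** Let $r\ge4$.

1. Every admissible function can be approximated uniformly on $\mathcal D_r$, to any precision, by $(2r-1)$-stable GNNs with $2r-1$ layers.
2. There is an admissible function on which every $L$-stable GNN with $L\le(r-3)/8$, of any depth, has uniform error at least $1/12$.

Some remarks clarify the scope of these results.

- *Number of layers.* To lose at most a factor $L>1$ in Theorem 4.2.2, at least $(r-5)^2/(6L)$ layers are needed, and $\max\{2r-1,\lceil16r^2/\sqrt{L-1}\,\rceil\}$ are sufficient.
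- *Approximation in probability.* The upper bounds are uniform, so they hold in probability for every measure. Each lower bound uses only two inputs, so it persists for approximation in probability under the uniform measure on those inputs.
- *Architecture.* The approximators use only maxima, minima and affine maps. For each degree, their layers can therefore be realized exactly by ReLU networks.
- *Feature dimension.* Unlike the networks of [1], ours are wide, and their width grows with the precision. No attempt is made to minimize it.

## 5 A Worked Example

This section describes the graphs of Theorem 4.1.2, and shows that the lower bound is not an artifact of layerwise certification.

**Graphs.** Let $p=\lfloor r/3\rfloor-1$ and $m=p(p+1)$. For $k\in\{p,p+1\}$, let $\mathbf C_k$ be the cycle on $\mathbb Z_{3k}$ with labels

$$\ell_i=\frac25\Big((i\bmod 3)+\Big\langle\frac{i}{3k}\Big\rangle\Big),$$

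where $\langle x\rangle$ is the distance from $x$ to the nearest integer. If $q>1$, the other coordinates are zero. Let $u$ and $v$ be the nodes $0$ of $\mathbf C_p$ and $\mathbf C_{p+1}$.

The first term of the label fixes an orientation. The second is a slow wave, whose phases on the two cycles drift apart. With $T=3m/2$, the Appendix shows that

$$d_t(u,v)\le\delta_t:=\frac{2t}{15m},\qquad d_T(u,v)\ge\frac15 .\tag{1}$$

Labels with different residues modulo $3$ are at least $1/5$ apart. Hence the hypothesis of Theorem 4.1.3 holds with $\delta=\delta_t$ whenever $t<3m/4$, and that theorem is tight up to a constant.

**Target.** The function $\tau=\min\{d_T(\cdot,u),1\}$ is computed by a $1$-stable GNN with $T$ layers (Lemma A.3). It satisfies $\tau(v)-\tau(u)\ge1/5$.

**Consequences.** Let $\varphi$ be any GNN with $t$ layers, with no assumption on its components, that is within $1/20$ of $\tau$ at $u$ and $v$. Consider the path with nodes $-t,\dots,t$, labeled once as in $\mathbf C_p$ and once as in $\mathbf C_{p+1}$. The unfolding trees of depth $t$ at its center are $\mathbf T_u^t$ and $\mathbf T_v^t$. Thus, a label perturbation of size at most $\delta_t$ changes the output of $\varphi$ by at least $1/10$.

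The actual sensitivity of $\varphi$ on this path is therefore at least $3m/(4t)=\Omega(r^2/t)$. The path may have more than $r$ nodes. This cannot be avoided, since on $\mathcal D_r$ an exact representation has the same sensitivity as its target.

For instance, if $r=303$, then $\tau$ is computed by a $1$-stable GNN with $15150$ layers. According to [1], $605$ layers suffice for approximation, but arbitrary precision at that depth requires a stability constant larger than $25$.

## 6 Conclusion

A linear number of layers is enough to approximate any GNN on graphs with at most $r$ nodes, but a quadratic number is necessary and sufficient to retain its stability up to a bounded factor. At the linear depth $2r-1$, the loss is itself linear in $r$.

One quantitative point remains open. For general graphs and intermediate depths, our bounds on $\Lambda(r,t)$ have orders $r^2/t$ and $\min\{r,(r^2/t)^2\}$. Theorem 4.1.3 suggests that the former is correct, but we have not proved this without the separation hypothesis. It would also be useful to know how much width is required to attain the optimal stability.

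## Appendix

### Proof of Theorem 4.1.1

Let $V$ be the disjoint union of the node sets of the two graphs, so that $u\ne v$ and $n=|V|\le2r$. Products of relations on $V$ denote composition, and $AR$ denotes the set of $R$-successors of a set $A$. A reflexive symmetric relation is also regarded as a graph on $V$, with the loops ignored.

For a relation $R$, let $F(R)$ be the set of pairs $(x,y)$ admitting a bijection $\pi:ne[x]\to ne[y]$ with $(w,\pi(w))\in R$ for all $w\in ne[x]$. The operator $F$ is monotone and does not depend on the labels. Composing bijections gives $F(R)F(S)\subseteq F(RS)$.

Fix a finite $\delta\ge d_t(u,v)$; if there is none, there is nothing to prove. Put

$$R_j=\{(x,y)\in V\times V:\ d_j(x,y)\le\delta\}.$$

These relations are reflexive and symmetric, $R_{j+1}=R_j\cap F(R_j)$, and $(u,v)\in R_t$.

**Lemma A.1.**

1. If $Q\subseteq F(Q)$ and $d_0\le c$ on $Q$, then $d_\infty\le c$ on $Q$.
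2. Suppose that $k\ge1$ and that $j_1,\dots,j_k\in\{0,\dots,t-1\}$ satisfy
$$R_{j_1}\cdots R_{j_k}=R_{j_1+1}\cdots R_{j_k+1}.\tag{2}$$
Then this relation $Q$ satisfies $Q\subseteq F(Q)$, and $d_\infty(u,v)\le k\delta$.

*Proof.* Induction on $s$ in Definition 3.3.1 gives $d_s\le c$ on $Q$, which proves point 1. For point 2,

$$Q=R_{j_1+1}\cdots R_{j_k+1}\subseteq F(R_{j_1})\cdots F(R_{j_k})\subseteq F(Q).$$

By the triangle inequality, $d_0\le k\delta$ on $Q$. By reflexivity, $Q\supseteq R_t\ni(u,v)$. Now apply point 1. □

The next lemma finds a short identity of the form (2). We use Mader's theorem in the following form [12, Theorem 1.4.3]: *for every integer $\kappa\ge1$, a graph of average degree at least $4\kappa$ contains a $(\kappa+1)$-connected subgraph.*

**Lemma A.2.** Let $R_0\supseteq\dots\supseteq R_t$ be any reflexive symmetric relations on a set $V$ of $n$ points, with $t\ge4n$. Then (2) holds for some $j_1,\dots,j_k\in\{0,\dots,t-1\}$ with $1\le k\le1+16n^4/t^2$.

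*Proof.* Let $\kappa=\lfloor t/(4n)\rfloor$, so that $\kappa\ge1$ and $\kappa\ge t/(8n)$. Call a level $j\in\{0,\dots,t-1\}$ *solid* if the following holds: for every $(z,z')\in R_j\setminus R_{j+1}$, each set $X\subseteq V\setminus\{z,z'\}$ that meets all paths from $z$ to $z'$ in $R_{j+1}$ has at least $\kappa$ elements.

*Step 1: more than half of the levels are solid.* For each non-solid level $j$, choose an edge $e_j\in R_j\setminus R_{j+1}$ and a separating set $X_j$ with $|X_j|\le\kappa-1$ that witness the failure. The edges $e_j$ are distinct.

Suppose that there are at least $2\kappa n$ of them. By Mader's theorem, the graph they form contains a $(\kappa+1)$-connected subgraph $\Gamma$. Let $e_j=zz'$ be the edge of $\Gamma$ with the smallest index. All the other edges of $\Gamma$ belong to $R_{j+1}$. The graph $\Gamma-X_j$ is $2$-connected, so it contains a path from $z$ to $z'$ that avoids $e_j$. This contradicts the choice of $X_j$.

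Hence fewer than $2\kappa n\le t/2$ levels are non-solid. Let $s_1<\dots<s_M$ be the solid levels, where $M>t/2$.

*Step 2: a few increments remove a pair.* For $i\le M$, put $S_i=R_{s_i}$ and $S_i^+=R_{s_i+1}$. Let $S_{M+1}=S^+_{M+1}$ be the identity relation. Then

$$S_{i+1}\subseteq S_i^+\subseteq S_i\qquad(1\le i\le M).$$

Let $K=\lfloor n^3/(\kappa M)\rfloor+1$. For $a\in\{1,\dots,M+1\}^K$, define

$$Q(a)=S_{a_1}\cdots S_{a_K},\qquad Q^+(a)=S^+_{a_1}\cdots S^+_{a_K}\subseteq Q(a).$$

We claim that, if $Q(a)\neq Q^+(a)$, then increasing at most $n/\kappa$ entries of $a$ by one makes $Q(a)$ strictly smaller.

Take $(x,y)\in Q(a)\setminus Q^+(a)$, and define

$$A_0=\{x\},\qquad A_c=A_{c-1}S^+_{a_c}\quad(1\le c\le K).$$

These sets increase with $c$, and $y\notin A_K$. Call the position $c$ *critical* if $A_{c-1}S_{a_c}\ne A_c$.

Let $c$ be critical. Then $a_c\le M$ and, writing $j=s_{a_c}$, there is a pair $(z,z')\in R_j\setminus R_{j+1}$ with $z\in A_{c-1}$ and $z'\notin A_c$. On any path from $z$ to $z'$ in $R_{j+1}$, the first node outside $A_{c-1}$ belongs to $A_c\setminus A_{c-1}$. This set contains neither $z$ nor $z'$, and $j$ is solid, so $|A_c\setminus A_{c-1}|\ge\kappa$. The sets $A_c\setminus A_{c-1}$ are disjoint. Hence there are at most $n/\kappa$ critical positions.

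Obtain $a'$ from $a$ by increasing each critical entry by one. Then $A_{c-1}S_{a'_c}\subseteq A_c$ for every $c$. For non-critical positions this holds by definition, and for critical ones it follows from $S_{a_c+1}\subseteq S_{a_c}^+$. Consequently $\{x\}Q(a')\subseteq A_K$, and so $(x,y)\notin Q(a')$. Since $Q(a')\subseteq Q(a)$, the claim follows.

*Step 3: some factor survives.* Start from $a=(1,\dots,1)$ and apply Step 2 until $Q(a)=Q^+(a)$. Each application removes a pair, so there are at most $n^2$ applications. The total number of increments is at most $n^3/\kappa<KM$. Thus, at the end, some entry of $a$ is still at most $M$.

Deleting the identity factors from $Q(a)=Q^+(a)$ gives (2), with

$$1\le k\le K\le1+\frac{n^3}{\kappa M}\le1+\frac{16n^4}{t^2}.\qquad\square$$

We can now prove the three assertions of the theorem, taking $\delta=d_t(u,v)$.

*The factor $2r-1$.* The equivalence relation generated by $R_j$ is $E_j=R_j^{\,n-1}$. Since $t\ge n-1$, each of $E_0\supseteq\dots\supseteq E_{n-1}$ contains $(u,v)$, and therefore has between $1$ and $n-1$ classes. It follows that

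$$E_j=E_{j+1}\quad\text{for some }j\le n-2.\tag{3}$$

This is (2) with $k=n-1\le2r-1$, and Lemma A.1 applies.

*The factor $1+256r^4/t^2$.* If $t\ge4n$, combine Lemmas A.1 and A.2 with $n\le2r$. Otherwise $t<8r$, so $256r^4/t^2>2r-1$ and the previous bound suffices.

*The case $t\ge r^2$.* Let $B_j$ be the set of pairs in $R_j$ whose first node lies in the graph of $u$ and whose second node lies in the graph of $v$. Then $B_{j+1}=B_j\cap F(B_j)$, and $1\le|B_j|\le r^2$ for $j\le t$. Hence $B_j=B_{j+1}$ for some $j<t$. For this $j$ we have $(u,v)\in B_j\subseteq F(B_j)$, and Lemma A.1 gives $d_\infty(u,v)\le\delta$. □

### Proof of Theorem 4.1.2

We first prove (1). Identify an integer $i$ with its residue in each cycle. The two labels of $i$ differ by at most

$$\frac25\,|i|\Big(\frac1{3p}-\frac1{3(p+1)}\Big)=\frac{2|i|}{15m}.$$

Matching $i\pm1$ with $i\pm1$ at every step gives $d_t(u,v)\le\delta_t$.

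The number $m$ is even, so $T=3m/2$ is an integer. Suppose that $d_T(u,v)<1/5$. Labels with different residues modulo $3$ are at least $1/5$ apart. Hence, for $0\le i<T$, the inequality $d_{T-i}(i,i)<1/5$ forces $i+1$ to be matched with $i+1$, and gives $d_{T-i-1}(i+1,i+1)<1/5$. By induction, $d_0(T,T)<1/5$.

However, $T/(3p)=(p+1)/2$ and $T/(3(p+1))=p/2$. Exactly one of these numbers is an integer, so $d_0(T,T)=1/5$, a contradiction.

Finally, $3(p+1)\le r$ and $m\ge(r-5)^2/9$, so (1) implies the theorem. □

### Proof of Theorem 4.1.3

If $t<6r$, then $12r^2/t>2r-1$ and Theorem 4.1.1 applies. Assume that $t\ge6r$, and keep the notation $R_j,B_j,E_j$.

If $B_j=B_{j+1}$ for some $j<t$, then $d_\infty(u,v)\le\delta$ as above, which suffices because $t\le r^2$. Otherwise, $|B_{3r}|\ge t-3r+1>t/2$. Hence some node of $\mathbf G$ has more than $t/(2r)$ partners in $B_{3r}$.

Suppose that $x$ has distinct partners $y_1,\dots,y_s$ in $B_{j+1}$, and let $x'\in ne[x]$. There are nodes $y_i'\in ne[y_i]$ with $(x',y_i')\in B_j$. These nodes are distinct. Indeed, the labels of the $y_i$ are all within $\delta$ of $\ell_x$, so no two of the $y_i$ have a common neighbor.

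Following paths of length at most $r-1$, we conclude that every node of $\mathbf G$ has more than $t/(2r)$ partners in $B_{2r+1}$. By symmetry, the same holds for $\mathbf H$.

Take $j$ as in (3). The graph $R_j$ contains $B_{2r+1}$, so its minimum degree exceeds $t/(2r)$. On a shortest path of length $D$ in this graph, the nodes at positions $0,3,6,\dots$ have disjoint neighborhoods. Therefore $(D/3)\,t/(2r)\le n\le2r$, that is, $D\le12r^2/t$.

It follows that $d_0\le12r^2\delta/t$ on $E_j$. Since $(u,v)\in E_j\subseteq F(E_j)$, Lemma A.1 completes the proof. □

### Proof of Theorem 4.2.1

**Lemma A.3.** Let $Z$ be the set of all nodes of finitely many graphs, and let $B>0$. There are layers of constant $1$ that compute, on every graph and for every $k\ge1$,

$$\mathbf h_v^k=\big(\min\{d_k(v,z),B\}\big)_{z\in Z}.$$

*Proof.* The first layer begins by applying the $1$-Lipschitz map $\ell\mapsto(\min\{\|\ell-\ell_z\|,B\})_{z\in Z}$ to all its arguments. Apart from this, all the layers are the same.

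The coordinate $z$ of AGGREGATE is $B$ if the input multiset does not have $|ne[z]|$ elements. Otherwise, it is

$$\min_\pi\ \max_{w\in ne[v]}\mathbf h_w^{k-1}[\pi(w)],$$

where $\pi$ ranges over the bijections from $ne[v]$ to $ne[z]$. COMBINE takes the coordinatewise maximum of this vector and $\mathbf h_v^{k-1}$. These operations reproduce Definition 3.3.1 truncated at $B$, and maxima and minima are $1$-Lipschitz. □

Let $e\ge0$ be the right-hand side of the formula in the theorem.

For any $L$-stable GNN with $t$ layers, induction on $k$ gives $\|\mathbf h_u^k-\mathbf h_v^k\|\le L_1\cdots L_k\,d_k(u,v)$ whenever this distance is finite. Hence

$$|\varphi(u)-\varphi(v)|\le L\,d_t(u,v),\tag{4}$$

and the uniform error of $\varphi$ is at least $e$.

Conversely, define

$$g(u)=\inf_{v\in\mathcal D_r}\{\tau(v)+e+L\,d_t(u,v)\}.$$

Then $|g-\tau|\le e$, and $g$ is $L$-Lipschitz with respect to $d_t$.

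There are finitely many unlabeled rooted graphs in $\mathcal D_r$, and on each of them $d_t$ is bounded by the maximum distance between the labelings. Thus, for any $\varepsilon>0$, the domain has a finite $\varepsilon$-net $\mathcal N$ for $d_t$. Choose $B>0$ with $LB\ge\sup g-\inf g$, and put

$$\varphi(u)=\min_{z\in\mathcal N}\big\{g(z)+L\min\{d_t(u,z),B\}\big\}.$$

By Lemma A.3, $\varphi$ is computed by $t$ layers of constant $1$ followed by an $L$-Lipschitz READOUT. For $u\in\mathcal D_r$, every term of the minimum is at least $g(u)$, and the term of a nearest net point is at most $g(u)+2L\varepsilon$. The uniform error is therefore at most $e+2L\varepsilon$. □

### Proof of Theorem 4.2.2

We show that $\Lambda(r,t)$ is the infimum of the $L$ such that $d_\infty\le L\,d_t$ on $\mathcal D_r$.

Suppose that this inequality holds, and let $\tau$ be computed by a $1$-stable GNN. Then $\tau$ is bounded on $\mathcal D_r$, and (4) gives $|\tau(u)-\tau(v)|\le d_\infty(u,v)\le L\,d_t(u,v)$. By Theorem 4.2.1, $\tau$ can be approximated to any precision by $L$-stable GNNs with $t$ layers.

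Conversely, suppose that every $1$-stable GNN can be so approximated. By Lemma A.3, this applies to $\min\{d_T(\cdot,v),B\}$ for all $v\in\mathcal D_r$, $T\ge1$ and $B>0$. Passing to the limit in (4) gives $\min\{d_T(u,v),B\}\le L\,d_t(u,v)$. Now let $T$ and $B$ tend to infinity.

The stated bounds follow from Theorems 4.1.1 and 4.1.2, together with $d_t\le d_\infty$. □

### Proof of Theorem 4.2.3

*Point 1.* An admissible $\tau$ is bounded, since it is Lipschitz on each of finitely many cubes of labelings. By Theorem 4.2.1, it suffices to prove that $|\tau(u)-\tau(v)|\le(2r-1)\delta$ whenever $\delta=d_{2r-1}(u,v)$ is finite.

Let $E=E_j$ be the equivalence relation in (3). It contains $(u,v)$ and satisfies $E\subseteq F(E)$. The labels in each of its classes have diameter at most $(2r-1)\delta$.

Replace every label by the center of the smallest axis-parallel box containing the labels of its class. The new labels lie in $[0,1]^q$, and each has moved by at most $(2r-1)\delta/2$. After this change, $d_0=0$ on $E$. By Lemma A.1, the two roots are then unfolding equivalent, so $\tau$ takes the same value on them. Applying the Lipschitz condition to each of the two graphs gives the required inequality.

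*Point 2.* Let $N\ge4$ be the even number in $\{r-1,r\}$. Call a graph *special* if it is the complete graph on $N$ nodes minus a perfect matching. In a special graph, each node $v$ has a unique non-neighbor $v^*\neq v$. Using the first coordinate of the labels, define

$$\tau(\mathbf G,v)=\begin{cases}(\ell_{v^*}-\ell_v)/2&\text{if }\mathbf G\text{ is special},\\[2pt]0&\text{otherwise.}\end{cases}$$

The Lipschitz condition is immediate.

To check invariance, let $\mathbf G$ be special and let $(\mathbf H,v)\in\mathcal D_r$ be unfolding equivalent to $(\mathbf G,u)$. Then $\mathbf H$ is $(N-2)$-regular, so it has $N-1$, $N$ or $N+1$ nodes. The unfolding trees determine the distribution of the label seen by a lazy random walk at each time. On a connected regular graph, this distribution converges to the label frequencies. Hence $\mathbf G$ and $\mathbf H$ have the same label frequencies.

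- If $\mathbf H$ has $N$ nodes, it is special and has the same multiset of labels as $\mathbf G$. Removing the labels of the root and of its neighbors shows that $\ell_{u^*}=\ell_{v^*}$, so the two values of $\tau$ agree.
- Otherwise, the numbers of nodes are coprime, so every frequency is $0$ or $1$. The labels are then constant, and both values of $\tau$ are zero.

Thus $\tau$ is admissible.

Now take two special graphs on $\{0,\dots,N-1\}$, with $\ell_i=i/(N-1)$ and all other coordinates zero. Let $0^*=1$ in the first graph and $0^*=N-1$ in the second. The values of $\tau$ at the two nodes $0$ differ by $(N-2)/(2(N-1))$.

Every neighborhood is a subset of $\{0,\dots,N-1\}$ with $N-2$ elements. The increasing bijection between two such subsets moves each element by at most $2$. Therefore, the relation $Q=\{(x,y):|x-y|\le2\}$ between the two graphs satisfies $Q\subseteq F(Q)$. By Lemma A.1, the two nodes $0$ have $d_\infty\le2/(N-1)$.

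By (4), any $L$-stable GNN with $L\le(r-3)/8\le(N-2)/8$ has, at one of these two nodes, an error of at least

$$\frac{N-2-4L}{4(N-1)}\ \ge\ \frac{N-2}{8(N-1)}\ \ge\ \frac1{12}.\qquad\square$$
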